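# A Threshold for the Boundedness of Multiple Penalty Parameters in an Augmented Lagrangian Algorithm with Nonunique, Noncritical Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the augmented Lagrangian algorithm of Conn, Gould, Sartenaer and Toint, which keeps linear inequalities in its subproblems and gives each of $q$ subsets of the equality constraints its own penalty parameter. The existing proof that these parameters stay away from zero needs a single limit point and linearly independent reduced constraint gradients. We allow dependent gradients and nonunique multipliers. We assume that the iterates are bounded and accumulate at Kuhn-Tucker points with a common multiplier set, and that the limiting multipliers are noncritical. We also assume that the constraints are affine or that the multiplier estimates are bounded, as they are under the Mangasarian-Fromovitz condition. Convergence is then R-linear, and all penalty parameters stay away from zero if the exponent $\beta$ in the feasibility tolerance satisfies $2(q-1)\beta<q$. This holds for every $q$ when $\beta\le 1/2$, and a family of linear counterexamples shows that $1/2$ cannot be increased. Changing one exponent in the penalty update removes the restriction on $\beta$.

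**Keywords:** Constrained optimization, augmented Lagrangian methods, multiple penalty parameters, degenerate constraints, noncritical multipliers.

## 1 Introduction

We are concerned with minimizing a smooth function

$$f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

subject to the general equations

$$c_i(x)=0,\qquad 1\le i\le m, \tag{1.2}$$

and the linear inequalities

$$Ax-b\ge0. \tag{1.3}$$

The method of multipliers of Hestenes (1969) and Powell (1969) moves the constraints (1.2) into the objective. If these are divided into disjoint subsets $\mathcal Q_1,\dots,\mathcal Q_q$, each with a penalty parameter $\mu_j>0$, the resulting function is

$$\Phi(x,\lambda,\mu)=f(x)+\sum_{j=1}^q\sum_{i\in\mathcal Q_j}\Big[\lambda_ic_i(x)+\frac{1}{2\mu_j}c_i(x)^2\Big]. \tag{1.4}$$

Conn, Gould, Sartenaer and Toint (1996), henceforth CGST, minimize (1.4) approximately subject to (1.3). They then decide, separately for each subset, whether to update its multipliers or to reduce its penalty parameter. Their main result, Theorem 5.6, is that no $\mu_j$ tends to zero, so that the subproblems do not become increasingly ill-conditioned. It assumes a single limit point, Lipschitz continuous second derivatives, and the nonsingularity of a family of Kuhn-Tucker matrices. The last condition makes the multiplier unique, and excludes even one redundant equation.

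Later work has proceeded in two directions. Boundedness of the penalty parameters in safeguarded methods was proved by Andreani, Birgin, Martínez and Schuverdt (2008), who also consider several parameters, and by Birgin, Fernández and Martínez (2012) and Kanzow and Steck (2019). Their hypotheses still imply a unique multiplier. Uniqueness was removed by Fernández and Solodov (2012) under second-order sufficiency, and by Izmailov, Kurennoy and Solodov (2015), for equality constraints, under noncriticality. These two analyses use one penalty parameter, start near a primal-dual solution, and select subproblem solutions near the current iterate. More recently, Andreani, Haeser, Prado and Secchin (2025) and Kanzow and Krüger (2026) have bounded the multiplier estimates of safeguarded methods under error bound conditions. We know of no result that bounds several independently updated penalty parameters when the multipliers are not unique.

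It turns out that the answer in this case depends on a constant $\beta\in(0,1)$ of the algorithm. While the largest penalty parameter stays at a value $\alpha$, the feasibility tolerance is multiplied by $\alpha^\beta$ at each iteration. Suppose that the iterates are bounded and accumulate at Kuhn-Tucker points with a common multiplier set, and that the limiting multipliers are noncritical. Suppose also that $c$ is affine or that the multiplier estimates are bounded. We prove the following.

- The largest penalty parameter is eventually constant. The iterates approach their limit set, and the multiplier estimates converge, R-linearly.
- All penalty parameters stay away from zero if $2(q-1)\beta<q$, and hence whenever $\beta\le1/2$. No condition on $\beta$ is needed if the multiplier set is a Cartesian product over the subsets. This last case contains the theorem of CGST.
- For every $\beta>1/2$, there are linear problems and initial values that satisfy our assumptions and for which all but one of the penalty parameters tend to zero. This includes the value $\beta=0.9$ used in LANCELOT.
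- If the reduction factor $\min(\tau,\alpha_k)$ of CGST is replaced by $\min(\tau,\alpha_k^2)$, all penalty parameters stay away from zero for every $\beta$ and $q$.

Section 2 fixes the terminology and Section 3 states the algorithm. Some global properties are collected in Section 4. The main theorem is proved in Section 5, and the counterexample is constructed in Section 6. We conclude in Section 7.

## 2 The problem and related terminology

The following assumptions are in force throughout.

**AS1:** The polyhedron $\mathcal B=\{x\mid Ax-b\ge0\}$ is not empty.

**AS2:** The functions $f$ and $c_i$ are twice continuously differentiable on an open set containing $\mathcal B$.

We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. The gradient and Hessian in $x$ of $f(x)+\lambda^Tc(x)$ are $g^\ell(x,\lambda)$ and $H^\ell(x,\lambda)$. The rows of $A$ are $a_i^T$, and $A_D$ consists of the rows indexed by $D$. At a point $x_*\in\mathcal B$, the matrix $A_*$ consists of the active rows, $g_*=g(x_*)$ and $J_*=J(x_*)$. The subvector of $w$ indexed by $\mathcal Q_j$ is $w_{[j]}$. Norms are Euclidean.

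A feasible $x_*$ is a *Kuhn-Tucker point* if its *multiplier set*

$$\{\lambda\mid g_*+J_*^T\lambda=A_*^T\pi\ \text{ for some }\pi\ge0\}$$

is not empty. This set is a polyhedron. We say that the *Mangasarian-Fromovitz condition* holds at $x_*\in\mathcal B$ if

$$J_*^T\lambda=A_*^T\pi\ \text{ and }\ \pi\ge0\quad\text{imply}\quad\lambda=0. \tag{2.1}$$

The critical cone at a Kuhn-Tucker point is

$$\mathcal C=\{d\mid A_*d\ge0,\ J_*d=0,\ g_*^Td=0\}.$$

A multiplier $\lambda_*$ is *critical* if some nonzero $d\in\mathcal C$ satisfies

$$s^TH^\ell(x_*,\lambda_*)d\ge0\ \text{ for all }s\in\mathcal C,\qquad d^TH^\ell(x_*,\lambda_*)d=0, \tag{2.2}$$

and is *noncritical* otherwise. This is the notion of Izmailov and Solodov (2012). A multiplier satisfying the second-order sufficient condition is noncritical.

We next compare these notions with assumption AS6 of CGST. Call an active inequality *strongly active* if $g^\ell(x_*,\lambda_*)$ is not a nonnegative combination of the other active rows. That assumption requires

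$$\begin{pmatrix}Z^TH^\ell(x_*,\lambda_*)Z&Z^TJ_*^T\\ J_*Z&0\end{pmatrix} \tag{2.3}$$

to be nonsingular whenever $\mathcal I$ is a set of active inequalities containing the strongly active ones and $Z$ is an orthonormal basis of the null space of $A_{\mathcal I}$.

**Lemma 2.1** *Under this assumption, (2.1) holds and $\lambda_*$ is unique and noncritical.*

**Proof.** When $\mathcal I$ is the whole active set, $J_*Z$ must have full row rank. This gives (2.1) and uniqueness.

Suppose that a nonzero $d\in\mathcal C$ satisfies (2.2), and let $\mathcal I$ index the active rows with $a_i^Td=0$. Write $g^\ell(x_*,\lambda_*)=A_*^T\pi$ with $\pi\ge0$. Since $\pi^TA_*d=g_*^Td=0$, the vector $\pi$ vanishes outside $\mathcal I$. Thus $\mathcal I$ contains all strongly active inequalities.

If $A_{\mathcal I}s=0$ and $J_*s=0$, then $g_*^Ts=0$ and $d\pm\epsilon s\in\mathcal C$ for small $\epsilon>0$. So (2.2) gives $s^TH^\ell(x_*,\lambda_*)d=0$. Hence $Z^TH^\ell(x_*,\lambda_*)d=-Z^TJ_*^T\zeta$ for some $\zeta$, and $(Z^Td,\zeta)$ is a nonzero null vector of (2.3), a contradiction. □

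We shall repeatedly use the bound of Hoffman (1952): for a fixed consistent system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the violation at that point.

## 3 Statement of the algorithm

Let $M_k$ be the diagonal matrix whose entries on $\mathcal Q_j$ equal $\mu_{k,j}$. Put

$$c_k=c(x_k),\qquad \bar\lambda_k=\lambda_k+M_k^{-1}c_k,\qquad \alpha_k=\max_j\mu_{k,j},$$

so that $\nabla_x\Phi(x_k,\lambda_k,\mu_k)=g^\ell(x_k,\bar\lambda_k)$. Given a tolerance $\omega_k$, the *dominant* inequalities are those indexed by

$$D_k=\{i\mid a_i^Tx_k-b_i\le\kappa_0\omega_k\}.$$

A point $x_k\in\mathcal B$ is accepted if

$$\|g^\ell(x_k,\bar\lambda_k)-A_{D_k}^T\pi_k\|\le\omega_k\quad\text{for some }\pi_k\ge0. \tag{3.1}$$

By the Moreau decomposition, this is equivalent to the projected gradient test (3.3) of CGST.

**Algorithm 3.1**

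**Step 0 [Initialization].** Choose $\lambda_0$, parameters $\mu_{0,j}\in(0,1)$, and constants $\kappa_0>0$, $\nu\ge1$ and $\tau,\alpha_\eta,\beta\in(0,1)$. Set $\omega_0=\alpha_0$, $\eta_0=\alpha_0^{\alpha_\eta}$ and $k=0$.

**Step 1 [Inner iteration].** Compute $x_k\in\mathcal B$ satisfying (3.1).

**Step 2 [Updates for each subset].** If $\|c_{k,[j]}\|\le\eta_k$, subset $j$ *passes*, and

$$\lambda_{k+1,[j]}=\bar\lambda_{k,[j]},\qquad \mu_{k+1,j}=\mu_{k,j}.$$

Otherwise it *fails*, and

$$\lambda_{k+1,[j]}=\lambda_{k,[j]},\qquad\mu_{k+1,j}=\tau_{k,j}\mu_{k,j},\qquad
\tau_{k,j}=\begin{cases}\tau&\text{if }\mu_{k,j}=\alpha_k,\\ \min(\tau,\alpha_k^\nu)&\text{otherwise.}\end{cases}$$

**Step 3 [Tolerances].** If $\alpha_{k+1}<\alpha_k$, set $\omega_{k+1}=\alpha_{k+1}$ and $\eta_{k+1}=\alpha_{k+1}^{\alpha_\eta}$. Otherwise set $\omega_{k+1}=\omega_k\alpha_{k+1}$ and $\eta_{k+1}=\eta_k\alpha_{k+1}^\beta$. Increase $k$ by one and return to Step 1.

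With $\nu=1$, this is Algorithm 3.1 of CGST, whose $\beta_\eta$ is our $\beta$. We omit the termination test and consider infinite runs. The updates imply

$$\omega_k\le\min(\alpha_k,\eta_k),\qquad \eta_k\le\alpha_k^{\alpha_\eta},\qquad\alpha_{k+1}\omega_k\le\omega_{k+1},\qquad\tau\alpha_k\le\alpha_{k+1}\le\alpha_k. \tag{3.2}$$

If $\alpha_k$ decreases infinitely often, some subset fails infinitely often while attaining the maximum, and so $\alpha_k\to0$. Otherwise $\alpha_k$ is eventually a constant $\alpha$, and $\omega_k$ and $\eta_k$ are eventually constant multiples of $\alpha^k$ and $\alpha^{\beta k}$. In both cases $\omega_k$ and $\eta_k$ tend to zero.

Let $\Theta_k$ be the diagonal matrix with entries $\tau_{k,j}$ on the failing subsets and zero on the others. Step 2 gives $M_{k+1}(\bar\lambda_k-\lambda_{k+1})=\Theta_kc_k$, that is,

$$c_{k+1}-M_{k+1}(\bar\lambda_{k+1}-\bar\lambda_k)=\Theta_kc_k. \tag{3.3}$$

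Finally, $\mathcal Z$ denotes the set of subsets that fail infinitely often, and $\mathcal P$ its complement. Thus $\mu_{k,j}\to0$ exactly when $j\in\mathcal Z$.

## 4 Global convergence analysis

The arguments of this section are standard. We include them because they show how the assumptions of Section 5 can be verified.

**Lemma 4.1** *If $j\in\mathcal P$, then $\|c_{k,[j]}\|=O(\eta_k)$, and $\lambda_{k,[j]}$ and $\bar\lambda_{k,[j]}$ converge to a common limit with error $O(\eta_k)$.*

**Proof.** Since $\alpha_k$ does not tend to zero, $\eta_k$ is eventually geometric. For large $k$ the subset passes and $\mu_{k,j}$ is constant. Hence $\lambda_{k+1,[j]}=\bar\lambda_{k,[j]}=\lambda_{k,[j]}+O(\eta_k)$, and we sum these increments. □

**Lemma 4.2** *Suppose that $\{x_k\}$ is bounded.*

*(i) If (2.1) holds at each of its limit points, then $\{\bar\lambda_k\}$ is bounded.*

*(ii) If $\{\bar\lambda_k\}$ is bounded, each limit point of $\{(x_k,\bar\lambda_k)\}$ consists of a Kuhn-Tucker point and one of its multipliers.*

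*(iii) If $\mathcal Z=\emptyset$, then $\bar\lambda_k$ converges to a vector that is a multiplier at every limit point of $\{x_k\}$.*

**Proof.** Along a subsequence with $x_k\to x_*$, the inequalities in $D_k$ are eventually active at $x_*$. By (3.1), $g^\ell(x_k,\bar\lambda_k)$ is then within $\omega_k$ of the closed cone $\{A_*^T\pi\mid\pi\ge0\}$.

If $\|\bar\lambda_k\|\to\infty$ along such a subsequence, dividing by $\|\bar\lambda_k\|$ and taking limits contradicts (2.1). This proves (i).

In (ii), stationarity follows by taking limits. Each component of $\lambda_k$ comes from $\lambda_0$ or from an earlier $\bar\lambda_l$, so $\{\lambda_k\}$ is bounded. Hence $c_{k,[j]}=\mu_{k,j}(\bar\lambda_k-\lambda_k)_{[j]}\to0$ for $j\in\mathcal Z$, while Lemma 4.1 covers $j\in\mathcal P$. This gives feasibility.

Part (iii) follows from (ii) and Lemma 4.1. □

## 5 Asymptotic convergence analysis

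Let $X_*$ be the set of limit points of $\{x_k\}$. We make two further assumptions.

**AS3:** The sequence $\{x_k\}$ is bounded, and the points of $X_*$ are Kuhn-Tucker points with the same multiplier set $\Lambda$.

**AS4:** One of the following holds.

(a) The function $c$ is affine, and the multipliers at the points of $X_*$ are noncritical.

(b) The sequence $\{\bar\lambda_k\}$ is bounded, and $\lambda_*$ is noncritical at $x_*$ for every limit point $(x_*,\lambda_*)$ of $\{(x_k,\bar\lambda_k)\}$.

AS3 holds whenever $x_k$ converges to a Kuhn-Tucker point, and it implies $c_k\to0$. No rank condition is imposed, and $\Lambda$ may be unbounded. By Lemma 4.2, the boundedness in (b) follows from (2.1), and it is also necessary for the penalty parameters to stay away from zero.

The ratios $\mu_{k,i}/\mu_{k,j}$ may be arbitrarily large, so we need an estimate that does not depend on them. For a nonempty polyhedron $P$, define

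$$\mathcal G(P)=\{(\lambda,u)\mid \lambda\in P,\ u^T(\lambda'-\lambda)\ge0\ \text{ for all }\lambda'\in P\}.$$

If $(\lambda,u)$ lies in this set, so does $(\lambda,tu)$ for every $t\ge0$.

In the next lemma, (5.1) is the familiar nonexpansiveness of a proximal step (see Rockafellar, 1976). For subspaces, (5.2) is the bound on scaled projections of Stewart (1989) and Todd (1990), and we use Stewart's sign argument.

**Lemma 5.1** *For every positive definite diagonal $M$, the map $(\lambda,u)\mapsto u-M\lambda$ is a bijection from $\mathcal G(P)$ onto the whole space. If $(\lambda,u)$ and $(\lambda',u')$ lie in $\mathcal G(P)$ and $r=u-u'-M(\lambda-\lambda')$, then*

$$\|M^{-1/2}(u-u')\|\le\|M^{-1/2}r\| \tag{5.1}$$

*and*

$$\|u-u'\|\le\chi\|r\|, \tag{5.2}$$

*where $\chi$ depends on $P$ but not on $M$.*

**Proof.** The inclusion $(\lambda,M\lambda+w)\in\mathcal G(P)$ says that $\lambda$ is the unique minimizer of $\frac12\lambda^TM\lambda+w^T\lambda$ on $P$. This proves bijectivity. The definition of $\mathcal G(P)$ gives $(u-u')^T(\lambda-\lambda')\le0$. Hence $\|M^{-1/2}(u-u')\|^2\le(u-u')^TM^{-1}r$, and (5.1) follows.

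For each subspace $L$ there is a constant $\chi_L$, independent of $M$, such that

$$\|v\|\le\chi_L\|v-Mw\|\qquad(v\in L^\perp,\ w\in L).$$

Otherwise there would be unit vectors $v_i\in L^\perp$ converging to some $v$, vectors $w_i\in L$ and matrices $M_i$ with $M_iw_i\to v$. For large $i$, the signs of $w_i$ and $v$ would agree on the support of $v$. Then $v^Tw_i>0$, which is impossible.

Now $\mathcal G(P)$ is the union, over the nonempty faces $F$ of $P$, of the polyhedra

$$\mathcal G_F=F\times\{u\mid (\lambda,u)\in\mathcal G(P)\text{ for all }\lambda\in F\}.$$

For two pairs in the same $\mathcal G_F$, we have $\lambda-\lambda'\in L$ and $u-u'\in L^\perp$, where $L=\operatorname{span}(F-F)$. So (5.2) holds for them with constant $\chi_L$. The images of the sets $\mathcal G_F$ under the bijection are finitely many polyhedra covering the space. The segment from $u'-M\lambda'$ to $u-M\lambda$ can therefore be cut into finitely many pieces, each lying in one image. Adding the inequalities for the pieces proves (5.2), with $\chi$ the largest of the constants $\chi_L$. □

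We now show that $(\bar\lambda_k,c_k)$ is close to $\mathcal G(\Lambda)$. The first two estimates below are a form of the known error bound at noncritical multipliers (Izmailov and Solodov, 2012). The third is of higher order in $c_k$.

**Lemma 5.2** *Assume AS1–AS4. There is a constant $\kappa$ such that, for all large $k$,*

$$\operatorname{dist}(x_k,X_*)\le\kappa(\omega_k+\|c_k\|), \tag{5.3}$$

*and some $(\hat\lambda_k,u_k)\in\mathcal G(\Lambda)$ satisfies*

$$\|\hat\lambda_k-\bar\lambda_k\|\le\kappa(\omega_k+\|c_k\|),\qquad\|u_k-c_k\|\le\kappa(\omega_k+\|c_k\|^2). \tag{5.4}$$

**Proof.** It suffices to show that every subsequence has a further subsequence on which the estimates hold with some constant. We may therefore suppose that $x_k\to x_*$, that $D_k=D$ is fixed and, in case (b), that $\bar\lambda_k\to\lambda_*$. The inequalities in $D$ are active at $x_*$. Put $t_k=\|x_k-x_*\|$.

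We have $A_*(x_k-x_*)\ge0$ and $A_D(x_k-x_*)=O(\omega_k)$. Hoffman's bound provides $d_k$ with

$$A_*d_k\ge0,\qquad A_Dd_k=0,\qquad d_k=x_k-x_*+O(\omega_k).$$

Since $J$ is constant or $\bar\lambda_k$ is bounded, (3.1) gives

$$g_*+J_*^T\bar\lambda_k-A_D^T\pi_k=O(\omega_k+t_k).$$

The cone $\{A_D^T\pi-J_*^T\lambda\mid\pi\ge0,\ \lambda\in\mathbb R^m\}$ is closed, so it contains $g_*$. Hoffman's bound then provides $\hat\lambda_k\in\Lambda$ and $\hat\pi_k\ge0$ with

$$g_*+J_*^T\hat\lambda_k=A_D^T\hat\pi_k,\qquad\hat\lambda_k-\bar\lambda_k=O(\omega_k+t_k).$$

Set $u_k=J_*d_k$. Then $u_k-c_k=O(\omega_k+t_k^2)$. Moreover, for $\lambda\in\Lambda$,

$$u_k^T(\lambda-\hat\lambda_k)=d_k^T(g_*+J_*^T\lambda)-d_k^TA_D^T\hat\pi_k\ge0,$$

so $(\hat\lambda_k,u_k)\in\mathcal G(\Lambda)$.

It remains to prove that $t_k=O(\omega_k+\|c_k\|)$. If this is false, we may suppose that $\omega_k+\|c_k\|=o(t_k)$ and that $(x_k-x_*)/t_k$ tends to a unit vector $d$. Then $A_*d\ge0$, $A_Dd=0$ and $J_*d=0$. It follows that $g_*^Td=\hat\pi_k^TA_Dd=0$, and so $d\in\mathcal C$.

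For $s\in\mathcal C$ we have $s^Tg^\ell(x_*,\bar\lambda_k)=0$. Thus, by (3.1),

$$s^T\big[g^\ell(x_k,\bar\lambda_k)-g^\ell(x_*,\bar\lambda_k)\big]=\pi_k^TA_Ds+O(\omega_k).$$

The first term on the right is nonnegative, and it vanishes for $s=d$. Dividing by $t_k$ and taking limits gives (2.2). In case (a), $H^\ell$ does not depend on the multiplier, and $\lambda_*$ may be any element of $\Lambda$. In both cases AS4 is contradicted. □

As in CGST, we treat the largest penalty parameter first.

**Theorem 5.3** *Assume AS1–AS4. Then $\alpha_k$ is eventually constant.*

**Proof.** Suppose instead that $\alpha_k\to0$. Let $w_k$ agree with $\tau c_k$ on the failing subsets for which $\mu_{k,j}=\alpha_k$, and vanish elsewhere. Then $\Theta_kc_k=w_k+O(\alpha_k\|c_k\|)$. From (3.2), (3.3) and (5.4),

$$u_{k+1}-M_{k+1}(\hat\lambda_{k+1}-\hat\lambda_k)=w_k+O(\omega_{k+1}+\alpha_k\|c_k\|)+o(\|c_{k+1}\|).$$

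By Lemma 5.1, there is a pair $(\lambda_k',u_k')\in\mathcal G(\Lambda)$ with

$$u_k'-M_{k+1}(\lambda_k'-\hat\lambda_k)=w_k.$$

Comparing it with $(\hat\lambda_{k+1},u_{k+1})$ in (5.2), and using (5.4) again, we find

$$\|c_{k+1}\|\le(1+o(1))\|u_k'\|+O(\omega_{k+1}+\alpha_k\|c_k\|). \tag{5.5}$$

Comparing it with $(\hat\lambda_k,0)$ in (5.1) gives

$$\|u_k'\|^2\le\alpha_{k+1}\|M_{k+1}^{-1/2}w_k\|^2\le\tau s_k\|c_k\|^2,\qquad s_k=\frac{\alpha_{k+1}}{\alpha_k}\in[\tau,1].$$

Hence $\zeta_k=\|c_k\|/\alpha_k^{\alpha_\eta}$ satisfies

$$\zeta_{k+1}\le\big(\tau^{1/2}s_k^{1/2-\alpha_\eta}+o(1)\big)\zeta_k+O(\alpha_{k+1}^{1-\alpha_\eta}).$$

Since $\tau^{1/2}s_k^{1/2-\alpha_\eta}\le\max(\tau^{1/2},\tau^{1-\alpha_\eta})<1$, we obtain $\zeta_k\to0$. In particular, $\|c_k\|\le\eta_k$ at every sufficiently late iteration with $\alpha_k<\alpha_{k-1}$.

Now suppose that $k$ is large and $\|c_k\|\le\eta_k$. Every subset passes, so $u_k'=0$, $\alpha_{k+1}=\alpha_k$ and $\omega_{k+1}\le\alpha_k\eta_k$. By (5.5), $\|c_{k+1}\|=O(\alpha_k\eta_k)$, which is at most $\alpha_k^\beta\eta_k=\eta_{k+1}$ for large $k$. By induction no subset fails again, contradicting $\alpha_k\to0$. □

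We write $\alpha$ for the final value of $\alpha_k$. Since $\alpha>0$, the set $\mathcal P$ is not empty. We call $\Lambda$ *separable* if $\Lambda=\Lambda_1\times\dots\times\Lambda_q$, where $\Lambda_j$ is a set of multipliers for $\mathcal Q_j$. This holds when $\Lambda$ is a single point and when $q=1$.

The next lemma describes what must happen if some penalty parameter does tend to zero.

**Lemma 5.4** *Assume AS1–AS4 and suppose that $\mathcal Z\ne\emptyset$. Define*

$$\underline\mu_k=\min_{j\in\mathcal Z}\mu_{k,j},\qquad\gamma=\limsup_{k\to\infty}\frac{\log\underline\mu_k}{k\log\alpha}.$$

*Then*

*(i) $\|c_k\|=O(\eta_k)$;*

*(ii) $\Lambda$ is not separable;*

*(iii) $\nu/(q-1)\le\gamma\le2\beta-\nu$.*

**Proof.** For large $k$, only subsets in $\mathcal Z$ fail, and each failure multiplies the corresponding penalty parameter by

$$\theta=\min(\tau,\alpha^\nu)=\alpha^{\bar\nu},\qquad\text{where }\bar\nu\ge\nu.$$

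Note that $\theta<\alpha^\beta=\eta_{k+1}/\eta_k$ and that $\omega_k=o(\eta_k)$. Let $z_k$ and $S_k$ be the parts of $c_k$ and $M_k$ belonging to the subsets in $\mathcal Z$, and put $\delta_k=\eta_k+\|z_k\|$. By Lemma 4.1, $\|c_k\|=O(\delta_k)$.

We first eliminate the subsets in $\mathcal P$. By Lemma 4.1 and (5.4), the $\mathcal P$-part of $\hat\lambda_k$ converges to a limit $\lambda_{\mathcal P}$, with error $O(\delta_k)$. Let $F_k$ be the face of $\Lambda$ on which $u_k^T\lambda$ is minimized, so that $\hat\lambda_k\in F_k$. There are finitely many faces, and their coordinate projections are closed. For large $k$, the face $F_k$ therefore contains a point whose $\mathcal P$-part is $\lambda_{\mathcal P}$. By Hoffman's bound, it contains such a point within $O(\delta_k)$ of $\hat\lambda_k$.

Let $y_k$ be the $\mathcal Z$-part of this point and $v_k$ the $\mathcal Z$-part of $u_k$. Then

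$$(y_k,v_k)\in\mathcal G(\Lambda'),\qquad\Lambda'=\{y\mid(y,\lambda_{\mathcal P})\in\Lambda\}.$$

Let $e_k=v_k-z_k$, and let $h_k$ be $y_k$ minus the $\mathcal Z$-part of $\bar\lambda_k$. We have

$$e_k=O(\omega_k+\delta_k^2)=o(\delta_k),\qquad h_k=O(\delta_k). \tag{5.6}$$

If $E_k$ is the coordinate projection onto the failing subsets, (3.3) becomes

$$v_{k+1}-S_{k+1}(y_{k+1}-y_k)=\theta E_kz_k+r_k,\qquad r_k=e_{k+1}-S_{k+1}(h_{k+1}-h_k). \tag{5.7}$$

Since $S_k\to0$, we have $r_k=o(\delta_k+\delta_{k+1})$.

*Proof of (i).* Apply (5.2) to $(y_{k+1},v_{k+1})$ and $(y_k,\theta v_k)$. This gives

$$\|v_{k+1}-\theta v_k\|\le\chi\|r_k-\theta e_k-\theta(I-E_k)z_k\|.$$

The vector $(I-E_k)z_k$ involves only passing subsets, so its norm is at most $\sqrt q\,\eta_k$. Thus

$$\|z_{k+1}\|\le(\theta+o(1))\|z_k\|+O(\eta_k).$$

As $\theta<\alpha^\beta$, we obtain $\delta_k=O(\eta_k)$, which proves (i). From now on, $e_k$ and $r_k$ are therefore $o(\eta_k)$.

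*Proof of (ii).* If $\Lambda$ is separable, so is $\Lambda'$. On each factor, $S_{k+1}$ is a multiple of the identity. Applying (5.1) to $(y_{k+1},v_{k+1})$ and $(y_k,0)$, factor by factor, gives $\|v_{k+1}\|\le\|\theta E_kz_k+r_k\|$. Hence $\|z_{k+1}\|\le\theta\|z_k\|+o(\eta_k)$, and so $\|z_k\|=o(\eta_k)$. Every subset then passes for large $k$, contradicting $\mathcal Z\neq\emptyset$.

*Proof of (iii).* Suppose that no subset fails at some late iteration $k$. Applying (5.2) to $(y_{k+1},v_{k+1})$ and $(y_k,0)$ gives $\|z_{k+1}\|=o(\eta_k)$, so none fails at iteration $k+1$, nor afterwards. This is impossible. Hence some subset in $\mathcal Z$ fails at every late iteration, and $\prod_{j\in\mathcal Z}\mu_{k,j}=O(\theta^k)$. Together with $\underline\mu_{k+1}\ge\theta\underline\mu_k$ and $|\mathcal Z|\le q-1$, this shows that

$$0<\frac{\bar\nu}{q-1}\le\gamma\le\bar\nu. \tag{5.8}$$

For the upper bound in (iii), put $W_k=\|S_k^{-1/2}z_k\|$. Since $S_{k+1}=\theta S_k$ on the failing subsets,

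$$\|S_{k+1}^{-1/2}\theta E_kz_k\|\le\theta^{1/2}W_k.$$

Applying (5.1) to $(y_{k+1},v_{k+1})$ and $(y_k,0)$, and using (5.6) and (5.7), we obtain

$$\begin{aligned}
W_{k+1}&\le\theta^{1/2}W_k+2\|S_{k+1}^{-1/2}e_{k+1}\|+\|S_{k+1}^{1/2}(h_{k+1}-h_k)\|\\
&\le\theta^{1/2}W_k+O\big(\eta_k+(\omega_k+\eta_k^2)\,\underline\mu_k^{-1/2}\big).
\end{aligned}$$

Define

$$\psi=\min\big(\bar\nu/2,\ \beta,\ 1-\gamma/2,\ 2\beta-\gamma/2\big),$$

and fix $\epsilon>0$. By the definition of $\gamma$, the last term of the recurrence is $O(\alpha^{(\psi-\epsilon)k})$. Since $\theta^{1/2}<\alpha^{\psi-\epsilon}$, it follows that $W_k=O(\alpha^{(\psi-\epsilon)k})$.

Take $j\in\mathcal Z$ and a large $k$, and let $l<k$ be the last iteration at which subset $j$ failed. Then $\eta_l<\|c_{l,[j]}\|\le\mu_{l,j}^{1/2}W_l$. As $\psi\le\beta$, there is a constant $\kappa'>0$, independent of $k$, for which

$$\mu_{k,j}=\theta\mu_{l,j}>\frac{\theta\eta_l^2}{W_l^2}\ge\kappa'\alpha^{2(\beta-\psi+\epsilon)l}\ge\kappa'\alpha^{2(\beta-\psi+\epsilon)k}.$$

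Since $\epsilon$ is arbitrary,

$$\gamma\le2(\beta-\psi)=\max\big(2\beta-\bar\nu,\ 0,\ \gamma-2(1-\beta),\ \gamma-2\beta\big).$$

The last three entries are smaller than $\gamma$. Therefore $\gamma\le2\beta-\bar\nu\le2\beta-\nu$, which with (5.8) proves (iii). □

Our main result follows.

**Theorem 5.5** *Assume AS1–AS4, and let $\alpha$ be the final value of the largest penalty parameter.*

*(i) We have $\|c_k\|+\operatorname{dist}(x_k,X_*)=O(\alpha^{\beta k})$. The sequences $\lambda_k$ and $\bar\lambda_k$ converge R-linearly to the same point of $\Lambda$, with R-factor at most $\alpha^{\min(\beta,\,\nu-\beta)}$.*

*(ii) Suppose in addition that $\Lambda$ is separable or that*

$$2(q-1)\beta<\nu q. \tag{5.9}$$

*Then all the penalty parameters are bounded away from zero, and the R-factor of the multiplier estimates is at most $\alpha^\beta$.*

**Proof.** If $\mathcal Z=\emptyset$, all the conclusions follow from Lemma 4.1, Lemma 4.2 (iii) and (5.3).

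Suppose that $\mathcal Z\ne\emptyset$. By Lemma 5.4, $\Lambda$ is not separable and $\nu/(q-1)\le2\beta-\nu$. The latter inequality is the negation of (5.9), so (ii) is proved.

The first estimate in (i) follows from Lemma 5.4 (i) and (5.3). By (3.3), both $\bar\lambda_{k+1}-\bar\lambda_k$ and $\bar\lambda_k-\lambda_k$ are $O(\eta_k/\underline\mu_k)$. Since $\gamma\le2\beta-\nu$, they are $O(\alpha^{(\nu-\beta-\epsilon)k})$ for every $\epsilon>0$. As $\nu>\beta$, the two sequences converge at the stated rate. Their limit lies in $\Lambda$ by (5.4). □

For the original algorithm, where $\nu=1$, condition (5.9) holds whenever $\beta\le1/2$ or $q\le2$. For $\nu=2$ it always holds.

By Lemmas 2.1 and 4.2, the hypotheses of Theorems 5.5–5.7 of CGST imply AS3 and AS4, with $\Lambda$ a single point. Those theorems are thus contained in Theorem 5.5, and their Lipschitz assumption on the second derivatives is unnecessary.

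An example of Conn, Gould and Toint (1991) shows that the assumption of a single limit point cannot simply be dropped. In the regular case we can say exactly what should replace it.

**Corollary 5.6** *Assume AS1 and AS2, and let $\{x_k\}$ be bounded. Suppose that, at each limit point, the restriction of $J_*$ to the null space of $A_*$ has rank $m$. Then each limit point is a Kuhn-Tucker point with a unique multiplier. If these multipliers are noncritical, the penalty parameters are bounded away from zero if and only if the multipliers all coincide.*

**Proof.** The rank condition implies (2.1) and uniqueness, so Lemma 4.2 gives the first claim and the boundedness of $\{\bar\lambda_k\}$. Necessity is Lemma 4.2 (iii), and sufficiency is Theorem 5.5 (ii). □

## 6 Sharpness of the threshold

We now show that some restriction such as (5.9) is needed. In our example, the constraint violation travels around a cycle of subsets. It decays quickly while it remains in one place, but is amplified each time it moves on.

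**Theorem 6.1** *Let $N\ge3$ be an integer and $\alpha\in(0,1)$. Put $\theta=\min(\tau,\alpha^\nu)$ and $\sigma=\alpha^\beta$, and suppose that*

$$\theta^{2-1/N}<\sigma^2<\theta^{1+1/N}. \tag{6.1}$$

*Then there is a problem with $f=0$, no inequalities, and linear equations in $q=2N+1$ subsets, with the following property. For suitable $\lambda_0$ and $\mu_0$ with $\alpha_0=\alpha$, Algorithm 3.1 with exact subproblem minimization satisfies AS1–AS4 and drives $2N$ penalty parameters to zero.*

**Proof.** *The problem.* Let $\rho=\sigma/\theta>1$ and $t_0=(1+\theta)/\theta$. For a large integer $T$ and a number $t\in[t_0/2,2t_0]$, to be chosen below, define

$$\Omega=\theta^{-T/N},\qquad R=t\rho^T,\qquad\epsilon=R\,\Omega^{1-N},\qquad\delta=\rho^{2-T}.$$

By (6.1),

$$\Delta:=\epsilon R+\delta^2\Omega=t^2\big(\sigma^2\theta^{-1-1/N}\big)^T+\rho^4\big(\theta^{2-1/N}\sigma^{-2}\big)^T$$

tends to zero geometrically in $T$. Also $\epsilon\le\Delta$ for large $T$. In this proof, the symbols $O$ and $o$ refer to $T\to\infty$, uniformly in $t$ and $k$.

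The variables are $z$ and $\xi_0,\dots,\xi_{N-1}$, with indices taken modulo $N$. We write $e_i$ for the coordinate vectors in $\xi$-space, and $\xi^k$ for the $k$-th iterate.

One subset consists of the equation $z=0$, with initial multiplier zero and penalty parameter $\alpha$. Exact minimization keeps $z=0$, so this subset always passes. The other subsets are

$$\mathcal U_i:\ \ \xi_i-\epsilon\xi_{i+1}=0,\ \ \delta\xi_{i-1}=0;\qquad\qquad\mathcal V_i:\ \ \rho(\xi_i+\epsilon\xi_{i+1})=0.$$

We write their penalty parameters as $\bar\mu/U_i$ and $\bar\mu\rho^2/V_i$, where $\bar\mu=\alpha/(2\rho^2)$. The initial weights are

$$V_i=\Omega^i\ \ (0\le i<N),\qquad U_0=1,\qquad U_i=\theta\Omega^i\ \ (1\le i<N). \tag{6.2}$$

For large $T$, these penalty parameters are smaller than $\alpha$. Hence $\alpha_k=\alpha$ and $\eta_k=\eta_0\sigma^k$ for all $k$, and a failure divides the corresponding weight by $\theta$.

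The Hessian of $\Phi$ with respect to $\xi$ is $H/\bar\mu$, where $H$ is the positive definite matrix defined by

$$\xi^TH\xi=\sum_iU_i\big[(\xi_i-\epsilon\xi_{i+1})^2+\delta^2\xi_{i-1}^2\big]+\sum_iV_i(\xi_i+\epsilon\xi_{i+1})^2. \tag{6.3}$$

Its only nonzero entries are

$$H_{ii}=U_i+V_i+\epsilon^2(U_{i-1}+V_{i-1})+\delta^2U_{i+1},\qquad H_{i,i+1}=H_{i+1,i}=\epsilon(V_i-U_i).$$

Exact minimization means that $J^T\bar\lambda_k=0$. Multiplying (3.3) by $J^TM_{k+1}^{-1}$ therefore gives

$$H_{k+1}\xi^{k+1}=H_k^F\xi^k, \tag{6.4}$$

where $H_k^F$ retains only those terms of (6.3) that belong to subsets failing at iteration $k$.

Any first iterate can be obtained by taking $\lambda_0=-M_0^{-1}c_0$. We choose $\xi^0$ to solve

$$H_0\xi^0=s\,\Omega^{N-1}(e_{N-1}+\epsilon e_0),\qquad s=\rho^{-3/2}\eta_0. \tag{6.5}$$

*A prescribed pattern of failures.* We first study (6.4) under the following pattern, and afterwards check that the algorithm produces it.

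| Iteration | Failing subsets |
|---|---|
| $k=0$ | $\mathcal U_0,\ \mathcal V_0,\ \mathcal U_1$ |
| $1\le k\le T-2$ | $\mathcal U_0,\ \mathcal V_0$ |
| $k=T-1$ | $\mathcal V_0$ |

For $0\le k\le T-1$ we then have $U_0=V_0=\theta^{-k}\le\Omega^N$, so the entry $(0,1)$ of $H_k$ vanishes.

Introduce the scaled variables $y_0=\xi_0/R$ and $y_i=\xi_i$ for $i\ne0$. Divide row $0$ of each linear system by $R$, and row $i\neq0$ by $\Omega^i$. Since $\epsilon\Omega^{N-1}=R$, the scaled rows of $H_k\xi$, for $0\le k\le T-1$, are

$$\begin{array}{ll}
2\theta^{-k}y_0+(1-\theta)y_{N-1}+O(\Delta\|y\|)&(i=0),\\[2pt]
d_iy_i+O(\Delta\|y\|)&(i\ne0).
\end{array} \tag{6.6}$$

Here $d_i=1+\theta$, except that $d_1=2$ when $k\ge1$. The scaled right-hand side of (6.5) is $s(e_0+e_{N-1})$. Hence

$$y^0=\frac{s}{1+\theta}\big(\theta e_0+e_{N-1}+O(\Delta)\big). \tag{6.7}$$

For $k\le T-2$, the subsets $\mathcal U_0$ and $\mathcal V_0$ contribute

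$$\theta^{-k}\big(2\xi_0^ke_0+2\epsilon^2\xi_1^ke_1+\delta^2\xi_{N-1}^ke_{N-1}\big)$$

to the right-hand side of (6.4). After scaling, this is $2\theta^{-k}y_0^ke_0+O(\Delta\|y^k\|)$. At $k=0$, the subset $\mathcal U_1$ also contributes

$$\theta\Omega\big[(\xi_1^0-\epsilon\xi_2^0)(e_1-\epsilon e_2)+\delta^2\xi_0^0e_0\big].$$

After scaling, this is $O(\Delta\|y^0\|)$, because $y_1^0=O(\Delta s)$ by (6.7). Solving (6.4) with the help of (6.6), we find

$$y^{k+1}=\theta y_0^ke_0+O(\Delta\|y^k\|)\qquad(0\le k\le T-2).$$

Since $T\Delta\to0$, it follows that

$$y^k=\frac{s\,\theta^{k+1}}{1+\theta}\big(e_0+o(1)\big)\qquad(1\le k\le T-1). \tag{6.8}$$

*Closing the cycle.* At iteration $T$, we have $U_0=\theta\Omega^N$, $V_0=\Omega^N$ and $U_1=\Omega$, while the other weights are unchanged. After renaming each index $i$ as $i-1$, the weights are therefore exactly $\Omega$ times those in (6.2). Before renaming, the last step of (6.4) reads

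$$H_T\xi^T=\theta\Omega^N\big(\xi_0^{T-1}+\epsilon\xi_1^{T-1}\big)(e_0+\epsilon e_1).$$

After renaming, this is (6.5) with $s$ replaced by

$$s'=\theta\big(\xi_0^{T-1}+\epsilon\xi_1^{T-1}\big)=\frac{t}{t_0}\,\sigma^Ts\,(1+o(1)).$$

The number $s'$ depends continuously on $t$. For large $T$, the intermediate value theorem gives a value $t=t_0(1+o(1))$ for which $s'=\sigma^Ts$ exactly. We fix this value. The renamed $\xi^T$ is then $\sigma^T\xi^0$.

*Verification of the pattern.* From (6.7) and (6.8), for $0\le k\le T-1$,

$$\frac{\xi_0^k}{\eta_k}=\rho^{T-k-3/2}(1+o(1)),\qquad\frac{\epsilon\xi_0^k}{\eta_k}=o(1),\qquad\frac{\xi_{N-1}^0}{\eta_0}=\frac{\rho^{-3/2}}{1+\theta}+o(1),$$

and every other ratio $\xi_i^k/\eta_k$ is $o(1)$. The constraint violations, divided by $\eta_k$, are thus as follows.

| Subset | Violation divided by $\eta_k$ | Exceeds one when |
|---|---|---|
| $\mathcal U_0$ | $\rho^{T-k-3/2}(1+o(1))$ | $k\le T-2$ |
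| $\mathcal V_0$ | $\rho^{T-k-1/2}(1+o(1))$ | $k\le T-1$ |
| $\mathcal U_1$ | $\rho^{1/2-k}+o(1)$ | $k=0$ |
| any other | at most $\rho^{-1/2}+o(1)$ | never |

For a sufficiently large fixed $T$, induction on $k$ shows that the algorithm follows the prescribed pattern.

Iteration $T$ thus reproduces iteration $0$, with the indices shifted, the weights multiplied by $\Omega$, and both $\xi$ and $\eta$ multiplied by $\sigma^T$. These changes preserve (6.4) and the tests of Step 2, so the pattern repeats indefinitely. Every $NT$ iterations, each of the $2N$ penalty parameters is multiplied by $\theta^T$.

Finally, the iterates converge to the origin, which is a Kuhn-Tucker point. The Jacobian has full column rank, so $\mathcal C=\{0\}$, and AS3 and AS4 (a) hold. □

**Corollary 6.2** *Fix the constants of Algorithm 3.1. The penalty parameters stay away from zero in every run satisfying AS1–AS4, whatever the problem, the partition and the initial values, if and only if $\beta\le\nu/2$. For a given odd $q\ge7$, this guarantee fails whenever $2(q-1)\beta>\nu(q+1)$.*

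**Proof.** If $\beta\le\nu/2$, then (5.9) holds for all $q$.

Let $q=2N+1$ with $N\ge3$, and suppose that $2(q-1)\beta>\nu(q+1)$, that is, $2\beta/\nu>1+1/N$. The ratio $\log\sigma^2/\log\theta$ is continuous in $\alpha$. It equals $2\beta/\nu$ for small $\alpha$, and tends to zero as $\alpha\to1$. It therefore takes a value in $(1+1/N,\,2-1/N)$, which is (6.1). If $\beta>\nu/2$, this argument applies for all large $N$. □

For instance, (6.1) holds for $\nu=1$, $\tau=\alpha=0.1$, $\beta=0.9$ and $N=6$. These are the constants suggested by CGST, although our initial penalty parameters are not all equal.

The Mangasarian-Fromovitz condition does not prevent this behaviour. By Theorem 5.5 (i), we may choose $\Gamma>\sup_k\|\bar\lambda_k\|$ in the example. Consider the linear program

$$\min\ \Gamma\sum_i(s_i^++s_i^-)\quad\text{subject to}\quad c(x)+s^+-s^-=0,\quad s^+\ge0,\quad s^-\ge0,$$

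with the same partition. It satisfies (2.1), and its critical cone at the origin is $\{0\}$. The points $(x_k,0,0)$ minimize its subproblems exactly, so the same penalty parameters tend to zero.

## 7 Conclusion

Under AS1–AS4, the algorithm of CGST converges R-linearly without linear independence of the constraint gradients. Its penalty parameters all stay away from zero if $\beta\le1/2$, and this is the weakest condition on $\beta$ that works for every partition. For larger $\beta$, the guarantee is recovered by using the factor $\min(\tau,\alpha_k^2)$, or by grouping the constraints so that the multiplier set is separable.

Some limitations remain. For fixed odd $q\ge7$, we have not determined what happens when $\nu q\le2(q-1)\beta\le\nu(q+1)$. For nonlinear constraints that violate (2.1), boundedness of the multiplier estimates is an assumption on the run. Finally, like CGST, we analyze the iterates that the algorithm produces, and do not prove that each subproblem has an acceptable solution.
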